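# Which Subsampling Rules Keep Missing Data Augmentation Valid under Arbitrary Missingness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction with missing data augmentation (CP-MDA) compares the test point with each calibration point on the covariates that both have observed. When all calibration points are used, its marginal coverage is at least $1-2\alpha$ for exchangeable data, whatever the missingness mechanism. We ask which deterministic rules for subsampling or weighting the calibration points by their missing patterns preserve this guarantee.

CP-MDA-Exact does not. With $d$ covariates subject to missingness and a deterministic score, its worst-case marginal coverage is exactly $1/\sum_{t\ge0}\alpha^t(t+1)^d$, about $3\cdot10^{-4}$ for $d=10$ and $\alpha=0.1$. We prove that the guarantee holds whenever the matrix of weights is symmetric and positive semidefinite. For $\alpha\le1/8$, patterns in general position and a diverging effective calibration size, an approximate form of this condition is necessary and sufficient for it to hold asymptotically.

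This leads to a rule computed by a semidefinite relaxation of $k$-means. For independently missing covariates in high dimension, $\alpha\le1/8$ and an effective size diverging subexponentially, we find the exact exponent of the calibration size needed to hide only a given share of the covariates. Our rule attains the best exponent among rules that are marginally valid for all scores, randomized ones included. This exponent is strictly larger than without the validity constraint, and strictly smaller than for any clustering of the patterns.

**Keywords:** conformal prediction, missing values, marginal validity, weighted tournaments, semidefinite programming

## 1 Introduction

**Predictive sets with missing covariates.** Consider points $(X_i,M_i,Y_i)_{i=1}^N$. The first $N-1$ form the calibration set, and the last is the test point. The mask $M_i\in\{0,1\}^d$ has ones at the missing coordinates of $X_i$. We identify a mask with its set of ones, and write $m\vee m'$ for the union of two masks.

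A predictive set is *marginally valid* if it contains $Y_N$ with the prescribed probability. It is *mask-conditionally valid* (MCV) if this also holds given $M_N$. Zaffran et al. (2023, 2024) obtain MCV for i.i.d. data when the mask is missing completely at random (MCAR, $M\perp X$) and $Y\perp M\mid X$. These assumptions are strong, so it matters what survives when they fail.

**Missing data augmentation.** Let $s(x,m,y;\xi)$ be a conformity score that reads $x$ only outside $m$. It is fitted on separate data and treated as fixed. The seed $\xi$ allows for randomization, such as stochastic imputation. The score is *deterministic* if it ignores $\xi$.

CP-MDA compares two points after giving each the missing values of the other. Accordingly, set
$$S_{ij}=s(X_i,\,M_i\vee M_j,\,Y_i;\,\xi_{ij}),$$
where the seeds are i.i.d. and independent of the data. A calibration point with many missing values hides many covariates of the test point. The framework CP-MDA-Nested$^\star$ of Zaffran et al. (2024) therefore lets the user select calibration points according to the masks. We also allow weights.

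**Definition 1.1 (Rule).** A *rule* maps each list of masks $\mathbf m=(m_1,\dots,m_N)$ to an $N\times N$ matrix $W$ with $0\le W_{ij}\le W_{ii}$ and $W\mathbf 1=\mathbf 1$. Permuting the masks must permute the rows and columns of $W$ accordingly. The matrix is *$k$-diffuse* if $W_{ii}\le1/k$ for all $i$. The rule is $k$-diffuse if all its matrices are.

Row $i$ holds the weights that would be used if point $i$ were the test point. The integer $k$ is an effective calibration size. Define
$$\hat p_i=\sum_{j=1}^NW_{ij}\,\mathbb 1\{S_{ji}\ge S_{ij}\},\qquad \widehat C=\{y:\hat p_N(y)>\alpha\},$$
where $\hat p_N(y)$ is computed with $y$ in place of $Y_N$. If each row is uniform on a subset, $\widehat C$ is the CP-MDA-Nested$^\star$ set for that subsample. Zaffran et al. (2024) run three such rules:

- **CP-MDA-Nested** keeps every point.
- **CP-MDA-Exact** keeps the points $j$ with $M_j\subseteq M_N$.
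- **The $r$-rule**, as we call it, keeps those with $|M_j\setminus M_N|\le r$. Their experiments take $r=2$.

For exchangeable data, every rule satisfies
$$\mathbb P(Y_N\notin\widehat C)=\frac{\mathbb E|B|}{N},\qquad B=\{i:\hat p_i\le\alpha\}.\tag{1}$$

**Definition 1.2 (Safe rule).** Let $\mathrm{Err}_\alpha(\mathbf m)$ be the supremum of (1) over all scores and all exchangeable laws whose masks are a permutation of $\mathbf m$. A rule is *safe* if $\mathrm{Err}_\alpha(\mathbf m)\le2\alpha$ for every $\mathbf m$.

Equivalently, a safe rule has marginal coverage at least $1-2\alpha$ for every score and every exchangeable law. Theorem 4.2 of Zaffran et al. (2024) gives this guarantee for CP-MDA-Nested. As soon as they subsample, their marginal guarantee requires MCAR and $Y\perp M\mid X$ (their Table 5).

### 1.1 Related literature

The safety of CP-MDA-Nested rests on the tournament argument for the jackknife+ (Barber et al., 2021), recently extended to approximations of full conformal prediction by Bhattacharyya et al. (2026). That argument gives all comparisons the same weight.

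For missing covariates, Kong et al. (2025) weight the points retained by CP-MDA-Exact and prove validity under MCAR and a further distributional assumption. Fan et al. (2025, 2026) treat general mechanisms through likelihood ratios or approximate guarantees. Moayedikia (2026) pools scores under a dominance condition, and reports simulations in which re-masking methods undercover when missingness depends on the label.

For complete data, Guan (2023) shows that naive local weights can destroy marginal coverage, and repairs this by recalibrating the level on the responses. Hore and Barber (2025) instead randomize the centre of the weights. Averaging their p-values over the centre costs at most a factor two (Rüschendorf, 1982; Vovk and Wang, 2020). The averaged weights form a *completely positive* matrix, that is, a sum of matrices $bb^\top$ with $b\ge0$. Mondrian calibration, which works within the cells of a partition, also has such weights. We will see that this class can need exponentially more data than the best safe rule.

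To our knowledge, neither the worst-case coverage of CP-MDA-Exact nor a characterization of the safe weights was known.

### 1.2 Summary of the results (and outline)

We address the following question: **which rules are safe, and what does safety cost?**

Section 2 computes the worst-case marginal coverage of CP-MDA-Exact and shows that the $r$-rule also fails. Section 3 bounds the worst-case miscoverage of a rule from both sides through one index of its weight matrix. This index equals one exactly for symmetric positive semidefinite (PSD) matrices. Section 4 derives a safe rule and proves that, for independently missing covariates in high dimension, it asymptotically hides as few covariates as any safe rule of the same effective size.

| Rule | MCV level (i.i.d., MCAR, $Y\perp M\mid X$) | Worst-case marginal coverage (exchangeable data) |
|---|---|---|
| CP-MDA-Nested | $1-2\alpha$ (known) | $\ge1-2\alpha$ (known) |
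| CP-MDA-Exact, deterministic score | $1-\alpha$ (known) | $1/\sum_t\alpha^t(t+1)^d$ (Theorem 2.1) |
| $r$-rule, $r$ fixed | $1-2\alpha$ (known) | $\to0$ as $d\to\infty$ (Proposition 2.2) |
| Symmetric PSD weights | $1-2\alpha$ (Proposition 4.1) | $\ge1-2\alpha$ (Theorem 3.2) |

Our negative results concern the rules of Definition 1.1. They do not cover random subsampling, or repairs that change the algorithm, such as recalibrating the level or taking a union with a split conformal set.

## 2 How much coverage can subsampling destroy?

**Theorem 2.1 (Worst case of CP-MDA-Exact).** Let $\alpha\in(0,1)$ and
$$c_d(\alpha)=\Big(\sum_{t\ge0}\alpha^t(t+1)^d\Big)^{-1}.$$
For every $N$, every exchangeable law and every deterministic score, CP-MDA-Exact has marginal coverage at least $c_d(\alpha)$.

Conversely, there is an i.i.d. law under which, with the score $|y|$, its coverage tends to $c_d(\alpha)$ as $N\to\infty$. This law can be taken MCAR. With one additional, always observed covariate, it can instead be taken missing at random (MAR) with $Y\perp M\mid X$.

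For a nominal coverage of 90%, the values are:

| $d$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $c_d(0.1)$ | 0.81 | 0.663 | 0.465 | 0.124 | 0.00027 |

Allowing a few additional missing values does not restore safety.

**Proposition 2.2 (The $r$-rule).** Suppose that $\{0,1\}^d$ contains $A$ words at pairwise Hamming distance at least $2r+1$. Then there is an i.i.d. law, of either type in Theorem 2.1, under which the coverage of the $r$-rule with the score $|y|$ tends to
$$\frac{(1-\alpha)^2}{1+(A-2)\alpha}.$$

A greedy choice gives $A\ge2^d/\sum_{j\le2r}\binom dj$, so this limit vanishes as $d\to\infty$ with $r$ fixed. For $d=10$ and $r=2$ one can take $A=12$ (MacWilliams and Sloane, 1977), which gives $0.405$ at $\alpha=0.1$.

**Proof sketch.** Under these rules, a point with many missing values is compared with points having few, while the reverse comparison is not made. If scores grow with the mask, almost every point can be extreme within its own subsample. For CP-MDA-Exact this effect compounds along chains of nested masks, and $(t+1)^d$ counts those chains. Appendix A gives the proofs.

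**Remark 2.3 (Ordinary masks suffice).** Let each of $d=10$ covariates be missing independently with probability $0.2$, as in the experiments of Zaffran et al. (2024), and take the mask-dependent response of Appendix A. By formula (3) there, the coverage of CP-MDA-Exact at $\alpha=0.1$ tends to $\mathbb E(1-0.1\cdot5^{|M|})_+\approx0.23$.

## 3 Link between marginal validity and positive semidefiniteness

The failures above come from comparisons that are not reciprocated. We now measure this defect together with a second, spectral one.

### 3.1 An index of the weight matrix

For an entrywise nonnegative matrix $\Gamma$, define
$$\kappa(\Gamma)=\max_{v\in[0,2]^N}\frac{2\,\mathbf 1^\top v-v^\top\Gamma v}{N}.$$
This is a box-constrained relative of the quadratic program of Motzkin and Straus (1965). We apply it to the geometric symmetrization $W^\circ_{ij}=\sqrt{W_{ij}W_{ji}}$. The arithmetic–geometric mean inequality gives $\kappa(W)\le\kappa(W^\circ)$.

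**Lemma 3.1.** Every weight matrix satisfies
$$\kappa(W^\circ)-1\ \ge\ 1-\frac{\mathbf 1^\top W^\circ\mathbf 1}{N}=\frac1{2N}\sum_{i,j}\big(\sqrt{W_{ij}}-\sqrt{W_{ji}}\big)^2.$$
If $W$ is symmetric, then $\kappa(W^\circ)-1=\max_{z\in[-1,1]^N}(-z^\top Wz)/N$. Hence $\kappa(W^\circ)\ge1$, with equality if and only if $W$ is symmetric and PSD.

*Proof.* For the first claim, take $v=\mathbf 1$ and use $\sum_{i,j}W_{ij}=N$. For the second, write $v=\mathbf 1+z$. Symmetry and $W\mathbf 1=\mathbf 1$ give $2\,\mathbf 1^\top v-v^\top Wv=N-z^\top Wz$. ∎

### 3.2 Two-sided bounds on the miscoverage

We say that $\mathbf m$ is in *general position* if, for each $i$, the masks $m_i\vee m_j$ with $j\ne i$ are distinct. This is the typical situation in high dimension (see Remark 4.3).

**Theorem 3.2 (Worst-case miscoverage of a rule).** Let $W$ be the matrix of a rule at $\mathbf m$.

1. For every $\alpha\in(0,1)$,
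$$\mathrm{Err}_\alpha(\mathbf m)\le2\alpha+2\sqrt{\kappa(W^\circ)-1}.$$
In particular, a rule whose matrices are symmetric and PSD is safe.

2. Let $\alpha\le1/8$, let $W$ be $k$-diffuse, and put $\delta_k=1/k+\sqrt{\log k/(2k)}$. If $\mathbf m$ is in general position, then
$$\mathrm{Err}_\alpha(\mathbf m)\ge2(\alpha-\delta_k)(1-1/k)\,\kappa(W^\circ),$$
and a deterministic score suffices to reach this bound.

3. Without general position, the bound in item 2 holds with $\kappa(W)$ in place of $\kappa(W^\circ)$, using a randomized score.

**Corollary 3.3 (Characterization).** Fix $\alpha\in(0,1/8]$. Along any sequence of mask lists in general position, with $k$-diffuse matrices and $k\to\infty$,
$$\limsup\mathrm{Err}_\alpha(\mathbf m)\le2\alpha\quad\Longleftrightarrow\quad\kappa(W^\circ)\to1.$$

**Proof sketch.** Suppose that $W$ is symmetric and PSD. Each pair in $B$ contributes its weight to the p-value of at least one of its members, so $\mathbf 1_B^\top W\mathbf 1_B\le2\alpha|B|$. Projecting on the eigenvector $\mathbf 1$, as in Hoffman's ratio bound (see Haemers, 2021), gives $\mathbf 1_B^\top W\mathbf 1_B\ge|B|^2/N$. Hence $|B|\le2\alpha N$.

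For the converse, we turn a maximizer $v$ into a random set of about $2\alpha\kappa N$ points with high scores. We then bias the comparisons inside this set so that each member is outscored by an expected weight just below $\alpha$. Appendix B gives the full proof.

**Remark 3.4 (Symmetry is not enough).** Let $k=2r+1\ge5$ and $N=d=2k$. Let $m_i$ be the cyclic block of $k-1$ coordinates starting at $i$, as in a sensor outage. These masks are in general position. The $r$-rule keeps the points within cyclic distance $r$, so its matrix is symmetric and doubly stochastic.

However, $z_i=\cos(3\pi i/k)$ is an eigenvector with squared norm $N/2$ and eigenvalue $-1/(k\sin\frac{3\pi}{2k})\le-\frac2{3\pi}$. Thus $\kappa(W^\circ)\ge1+\frac1{3\pi}$. For $\alpha\le1/8$ and large $k$, the worst-case miscoverage exceeds $2.2\alpha$.

## 4 An asymptotically optimal safe rule: CP-MDA-PSD

### 4.1 Presentation of CP-MDA-PSD

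The purpose of subsampling is to hide few observed covariates of the test point. We measure this by
$$\mathrm{cost}(W)=\frac1{Nd}\sum_{i,j}W_{ij}\,|m_j\setminus m_i|.$$
This is a proxy for efficiency, since the size of $\widehat C$ also depends on the score.

For symmetric $W$, the cost equals $\frac1{2Nd}\sum_{i,j}W_{ij}\|m_i-m_j\|^2$. Given $k\le N$, we define **CP-MDA-PSD** as the rule that solves
$$\min_W\ \sum_{i,j}W_{ij}\|m_i-m_j\|^2\quad\text{subject to}\quad W=W^\top\succeq0,\quad W\mathbf 1=\mathbf 1,\quad0\le W_{ij}\le W_{ii}\le\tfrac1k.\tag{2}$$
The uniform matrix is feasible. We take the minimizer of least Frobenius norm, which is unique and therefore respects permutations.

Program (2) is the relaxation of $k$-means of Peng and Wei (2007), applied to the masks, with constraints on the diagonal in place of the trace constraint. It does not involve the responses. For $k=N$ it returns CP-MDA-Nested, and for $k=1$ it calibrates each pattern separately. If $k\ge1/\alpha$ and the score tends to infinity with $|y|$, then $\widehat C$ is bounded on every test pattern.

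By Theorem 3.2, CP-MDA-PSD is safe. It also keeps the conditional guarantee, by the following extension to weights of Theorem 4.3 of Zaffran et al. (2024).

**Proposition 4.1 (Conditional validity).** For i.i.d. data that are MCAR with $Y\perp M\mid X$, every rule satisfies $\mathbb P(Y_N\in\widehat C\mid M_1,\dots,M_N)\ge1-2\alpha$.

The proof is in Appendix C.

### 4.2 The price of safety

Suppose that the entries of the masks are i.i.d. Bernoulli$(p)$, and put $q=1-p$. The expected cost of CP-MDA-Nested tends to $pq$. How many calibration points are needed to bring it down to $D<pq$?

Write $\mathrm{kl}(u\|p)$ for the Kullback–Leibler divergence between Bernoulli laws, and define
$$\begin{aligned}
R_{\rm all}(D)&=q\,\mathrm{kl}(D/q\,\|\,p),\\
R_{\rm safe}(D)&=q\,\mathrm{kl}(D/q\,\|\,p)+p\,\mathrm{kl}(D/p\,\|\,q),\\
R_{\rm cp}(D)&=\min\big\{\mathbb E\,\mathrm{kl}(U\|p):\ \mathbb EU=p,\ \mathbb E\,U(1-U)\le D\big\},
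\end{aligned}$$
where $U$ ranges over random variables in $[0,1]$.

These exponents correspond to three nested classes: all rules, safe rules, and rules with completely positive matrices. The last class contains the *Mondrian rules*, which cluster the masks and run CP-MDA-Nested within the cluster of the test point.

**Theorem 4.2 (Sample size exponents).** Fix $\alpha\in(0,1/8]$, $p\in(0,1)$, $D\in(0,pq)$ and $R>0$. Let the mask entries be i.i.d. Bernoulli$(p)$. Let $d\to\infty$ with $N=\lceil e^{Rd}\rceil$, $k\to\infty$ and $\log k=o(d)$. For each class $*\in\{\rm all,safe,cp\}$:

1. If $R<R_*(D)$, every sequence of $k$-diffuse rules in the class has $\liminf\mathbb E\,\mathrm{cost}>D$.
2. If $R>R_*(D)$, some such sequence has $\limsup\mathbb E\,\mathrm{cost}\le D$. One can take CP-MDA-PSD in the safe class, and a Mondrian rule in the completely positive class.

Moreover, $R_{\rm all}(D)<R_{\rm safe}(D)<R_{\rm cp}(D)$.

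The proof is in Appendix D.

**Interpretation of the exponents.** An unconstrained rule can compare every test point with a few unusually complete calibration points. A safe rule must use almost all points about equally, which produces the second term of $R_{\rm safe}$. This exponent is the mutual information between two Bernoulli$(p)$ variables that differ with probability $2D$. A clustering requires more: the neighbours of a point must also be neighbours of each other.

For $p=1/2$, write $D=(1-\rho)/4$ and $\psi(x)=\mathrm{kl}\big(\frac{1-\sqrt x}2\big\|\frac12\big)=\sum_{j\ge1}\frac{x^j}{2j(2j-1)}$. Then
$$R_{\rm all}=\tfrac12\psi(\rho^2),\qquad R_{\rm safe}=\psi(\rho^2),\qquad R_{\rm cp}=\psi(\rho).$$
The last equality is Jensen's inequality for $(1-2U)^2$, with equality for a symmetric two-point law. On the exponential scale, safety therefore squares the required sample size when $p=1/2$. To halve the cost of CP-MDA-Nested, the three classes need about $e^{0.065d}$, $e^{0.131d}$ and $e^{0.277d}$ points.

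**Remark 4.3 (Deterministic scores).** The masks fail to be in general position with probability at most $N^3(1-2pq^2)^d$. If $3R<-\log(1-2pq^2)$, item 2 of Theorem 3.2 can therefore replace item 3 in Appendix D.1. The lower bound for safe rules then also covers rules that are valid only for deterministic scores.

# Appendices

Appendix A proves the results of Section 2, and Appendix B proves Theorem 3.2. Appendices C and D prove the results of Section 4.

## A Worst-case coverage of the existing rules

### A.1 Lower bound in Theorem 2.1

Fix the $N$ data points. Let $n(m)$ be the number of points with mask $m$, and let $c(m)$ be the number of those outside $B$. Define $(Zf)(m)=\sum_{m'\subseteq m}f(m')$.

A point with mask $m$ is ranked among the $(Zn)(m)$ points whose masks are contained in $m$, all scored by $s(\cdot,m,\cdot)$. At most a fraction $\alpha$ of this pool has a rank p-value at most $\alpha$. Therefore
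$$n\le c+\alpha Zn\quad\text{entrywise}.$$

By the binomial theorem and induction, $(Z^tf)(m)=\sum_{m'\subseteq m}t^{|m|-|m'|}f(m')$ for $t\ge1$. Thus $\alpha^tZ^tn\to0$, and iterating the inequality gives $n\le\sum_{t\ge0}\alpha^tZ^tc$. Apply $Z$ and evaluate at the full mask:
$$N\le\sum_{t\ge0}\alpha^t\sum_m(t+1)^{d-|m|}c(m)\le\frac{N-|B|}{c_d(\alpha)}.$$
Equation (1) concludes. ∎

### A.2 Tightness, and Proposition 2.2

Let $\pi$ be a law on masks and $\iota$ a function from masks to nonnegative integers. Draw $M\sim\pi$, and set $Y=\sigma(\iota(M)+V)$, where $\sigma$ is a uniform sign, $V$ is uniform on $(0,1)$, and $M,\sigma,V$ are independent. The score $|y|$ is then the absolute residual of the true regression function.

Taking $X$ independent of everything gives an MCAR law. Adding an always observed covariate that encodes $M$ gives a MAR law with $Y\perp M\mid X$.

Let $\mathcal K(m)$ be the set of patterns in the support of $\pi$ that are kept when the test mask is $m$. Suppose that all of them, except $m$ itself, have a smaller value of $\iota$. By the law of large numbers, given the test point, $\hat p_N$ tends to $(1-V)\pi(m)/\pi(\mathcal K(m))$. Hence
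$$\mathbb P(Y_N\in\widehat C\mid M_N=m)\longrightarrow\Big(1-\alpha\,\frac{\pi(\mathcal K(m))}{\pi(m)}\Big)_+.\tag{3}$$

*CP-MDA-Exact.* Take $\iota(m)=|m|$ and $\pi(m)=c_d(\alpha)\sum_{t\ge0}\alpha^tt^{|m|}$, with $0^0=1$. Then
$$\pi(\mathcal K(m))=c_d(\alpha)\sum_{t\ge0}\alpha^t(t+1)^{|m|}.$$
The full mask shows that $\pi$ is a probability. For $m\ne0$, shifting the index gives $\pi(m)=\alpha\,\pi(\mathcal K(m))$, so the limit in (3) is zero. The marginal coverage tends to $(1-\alpha)\pi(0)=c_d(\alpha)$.

*The $r$-rule.* Translate the $A$ words so that one of them is $0$, and let $\iota$ enumerate them by nondecreasing size. Give $0$ a mass proportional to $1-\alpha$, and every other word a mass proportional to $\alpha$.

If $\iota(m')>\iota(m)$, then $|m'\setminus m|\ge|m\setminus m'|$. These two numbers sum to at least $2r+1$, so $m'\notin\mathcal K(m)$ and (3) applies. For $m\ne0$, the set $\mathcal K(m)$ contains $0$ and $m$, so the limit is zero. The marginal coverage tends to $(1-\alpha)\pi(0)$, which is the stated value. ∎

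## B Proof of Theorem 3.2

### B.1 Upper bound

Fix the scores. Put $b=|B|/N$, $\varepsilon=\kappa(W^\circ)-1$ and $g=\mathbf 1^\top W^\circ\mathbf 1/N$. By Lemma 3.1, $0\le1-g\le\varepsilon$.

**Step 1.** Let $\mu_{ij}=\min(W_{ij},W_{ji})$. For every pair, at least one of $S_{ji}\ge S_{ij}$ and $S_{ij}\ge S_{ji}$ holds. Hence
$$\sum_{i,j\in B}\mu_{ij}\le2\sum_{i\in B}\hat p_i\le2\alpha bN.$$
Also $W^\circ_{ij}=\mu_{ij}+\sqrt{\mu_{ij}}\,\big|\sqrt{W_{ij}}-\sqrt{W_{ji}}\big|$. The Cauchy–Schwarz inequality and Lemma 3.1 give
$$\mathbf 1_B^\top W^\circ\mathbf 1_B/N\le2\alpha b+2\sqrt{\alpha b\varepsilon}.$$

**Step 2.** Let $z=\mathbf 1_B-b\mathbf 1$, $\ell=z^\top W^\circ\mathbf 1/N$ and $Q=z^\top W^\circ z/N$. Both vectors $\mathbf 1\pm z$ lie in $[0,2]^N$, and $\mathbf 1^\top z=0$. The definition of $\kappa$ therefore gives $2-g+2|\ell|-Q\le1+\varepsilon$. Consequently,
$$\mathbf 1_B^\top W^\circ\mathbf 1_B/N=Q+2b\ell+b^2g\ge1-g+b^2g-\varepsilon\ge b^2-\varepsilon.$$

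**Step 3.** The two steps give $b^2\le(\sqrt{2\alpha b}+\sqrt\varepsilon)^2$. Since $\sqrt{2\alpha b}\le\alpha+b/2$, we obtain $b\le2\alpha+2\sqrt\varepsilon$. Equation (1) concludes. ∎

### B.2 Lower bounds

Let $\Gamma=W^\circ$ for item 2 and $\Gamma=W$ for item 3. We may assume that $a:=\alpha-\delta_k>0$.

**Step 1: a random set.** Let $v$ attain $\kappa(\Gamma)$, and put
$$h_i=\big(2-(\Gamma v)_i\big)_+,\qquad u_i=2a\,v_ih_i.$$
Then $0\le u_i\le8a\le1$ and $\sum_iu_i\ge2aN\kappa(\Gamma)$. Form a set $B_0$ by including each $i$ independently with probability $u_i$.

**Step 2: a random tournament.** Members of $B_0$ beat non-members. Games between non-members are decided arbitrarily. Independently for each pair in $B_0$, let $j$ beat $i$ with probability
$$t_{ij}=\frac{W_{ji}h_i^2}{W_{ji}h_i^2+W_{ij}h_j^2}\quad\text{(item 2)},\qquad t_{ij}=\frac{h_i^2}{h_i^2+h_j^2}\quad\text{(item 3)},$$
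where $0/0=1/2$. In both cases $t_{ij}+t_{ji}=1$. When $u_iu_j>0$, the arithmetic–geometric mean inequality gives $W_{ij}t_{ij}\le\Gamma_{ij}h_i/(2h_j)$. For each $i$ with $u_i>0$, it follows that
$$\sum_{j\ne i:\,u_j>0}W_{ij}u_jt_{ij}\le a\,h_i(\Gamma v)_i=a\,h_i(2-h_i)\le a.$$

**Step 3: concentration.** Let $L_i=W_{ii}+\sum_{j\ne i}W_{ij}\mathbb 1\{j\text{ beats }i\}$. Given $i\in B_0$, the indicators are independent, and $L_i$ has mean at most $a+1/k$. Since $\sum_jW_{ij}^2\le1/k$, Hoeffding's inequality gives
$$\mathbb P(L_i>\alpha\mid i\in B_0)\le\exp\big(-2k(\delta_k-1/k)^2\big)=1/k.$$
Therefore
$$\mathbb E\,\#\{i:L_i\le\alpha\}\ge2a(1-1/k)\,\kappa(\Gamma)\,N.\tag{4}$$

**Step 4: realization by a score.** For item 2, fix a tournament for which the count is at least the right side of (4). Take $x_i=0$ and $y_i=i$. Set $s(x,m,y)=1$ if $y=i$ and $m=m_i\vee m_j$ for some $j\neq i$ that $i$ beats, and $s=0$ otherwise. General position gives $S_{ij}=\mathbb 1\{i\text{ beats }j\}$ for $j\ne i$. Hence $\hat p_i=L_i$.

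For item 3, take $X_i=0$, with $Y_i=h_i^{-2}$ on $B_0$ and $Y_i=0$ elsewhere. Use the score $|y|/\xi$ with standard exponential seeds. Members of $B_0$ outscore non-members. For pairs in $B_0$, the events $\{S_{ji}\ge S_{ij}\}$ are independent, with probability $Y_j/(Y_i+Y_j)=t_{ij}$. Thus, given $i\in B_0$, the p-value $\hat p_i$ has the law of $L_i$.

In both cases, list the $N$ points in uniformly random order. The resulting law is exchangeable, and (1) gives the bound. ∎

## C Proof of Proposition 4.1

The proof adapts the convexity argument behind the factor two for averaged p-values.

The assumptions give $M\perp(X,Y)$. Condition on all masks, so that the pairs $(X_i,Y_i)$ remain i.i.d. and the weights $w_j=W_{Nj}$ are fixed. For $j<N$, the scores $S_{jN}$ and $S_{Nj}$ are i.i.d.

Given the test point and its seeds, the indicators $\mathbb 1\{S_{jN}\ge S_{Nj}\}$ are independent. Their success probabilities are at least $U_j$, where each $U_j$ is uniform on $[0,1]$ by the randomized probability integral transform.

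Let $V_1,\dots,V_N$ be i.i.d. uniform, and define
$$f(u)=\mathbb E\Big(2\alpha-w_N-\sum_{j<N}w_j\mathbb 1\{V_j\le u_j\}\Big)_+.$$
The function $f$ is multilinear and nonincreasing. Its mixed second derivatives are averages of second differences of a convex function, so $f$ is supermodular.

For fixed marginals, the expectation of a continuous supermodular function on a cube is largest under the comonotone coupling (Lorentz, 1953; Tchen, 1980). Thus
$$\mathbb E(2\alpha-\hat p_N)_+\le\mathbb Ef(U_1,\dots,U_{N-1})\le\mathbb E(2\alpha-P_N)_+,\qquad P_i:=\sum_{j\le N}w_j\mathbb 1\{V_j\le V_i\}.$$

We now use the swap argument of Barber et al. (2023). Since $w_N\ge w_i$, swapping $V_i$ and $V_N$ turns $P_N$ into a variable that is at least $P_i$. Also $\sum_iw_i\mathbb 1\{P_i\le t\}\le t$ deterministically. Hence
$$\mathbb P(P_N\le t)\le\sum_iw_i\,\mathbb P(P_i\le t)\le t.$$
Finally, $\alpha\,\mathbb P(\hat p_N\le\alpha)\le\mathbb E(2\alpha-\hat p_N)_+\le\int_0^{2\alpha}t\,dt=2\alpha^2$. ∎

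## D Proof of Theorem 4.2

Let $\pi_1$ be the Bernoulli$(p)$ law and $\pi=\pi_1^{\otimes d}$. Let $Q_D$ be the law on $\{0,1\}^2$ with both marginals $\pi_1$ and $Q_D(0,1)=D$. Its mutual information is $R_{\rm safe}(D)$, and
$$\frac{Q_D(a,b)}{\pi_1(a)\pi_1(b)}=1+\rho\chi(a)\chi(b),\qquad\chi(a)=\frac{a-p}{\sqrt{pq}},\quad\rho=1-\frac D{pq}\in(0,1).$$

### D.1 Lower bounds for all rules and for safe rules

Let $\varphi:\{0,1\}^2\to\mathbb R$ satisfy $\sum_b\pi_1(b)e^{\varphi(a,b)}=1$ for both values of $a$. Put $\Phi_{ij}=\sum_{l\le d}\varphi(M_{il},M_{jl})$.

For $j\ne i$ we have $\mathbb Ee^{\Phi_{ij}}=1$, so Jensen's inequality gives $\mathbb E\max_{j\ne i}\Phi_{ij}\le\log N$. Moreover, $\sum_jW_{ij}\Phi_{ij}\le\max_{j\ne i}\Phi_{ij}+O(d/k)$. Hence
$$\frac1{Nd}\,\mathbb E\sum_{i,j}W_{ij}\Phi_{ij}\le R+o(1).\tag{5}$$

*All rules.* Take $\varphi(a,b)=(1-a)\log(1+\rho\chi(0)\chi(b))$. It has the form $c(1-a)-\theta(1-a)b$ with $\theta>0$. Its mean under $Q_D$ is $cq-\theta D=R_{\rm all}(D)$, while the left side of (5) is $cq-\theta\,\mathbb E\,\mathrm{cost}$. Therefore
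$$\theta\,(\mathbb E\,\mathrm{cost}-D)\ge R_{\rm all}(D)-R-o(1).$$

*Safe rules.* Item 3 of Theorem 3.2 gives $\kappa(W)\le1+o(1)$, uniformly in the masks. Let $T=\{i:\big||M_i|/d-p\big|\le d^{-1/4}\}$, so that $\mathbb E|T^c|=o(N)$. Taking $v=\mathbf 1_T$ yields
$$|T|+\sum_{i\in T,\,j\notin T}W_{ij}\le N\kappa(W).$$
The columns outside $T$ thus carry total weight at most $2|T^c|+o(N)$. Consequently,
$$\frac1{Nd}\,\mathbb E\sum_{i,j}W_{ij}|M_j|\longrightarrow p.\tag{6}$$

Now take $\varphi(a,b)=\log(1+\rho\chi(a)\chi(b))$. It has the form $c_0+c_1a+c_2b-\theta(1-a)b$, where $\theta>0$ is the log odds ratio of $Q_D$. Its mean under $Q_D$ is $c_0+(c_1+c_2)p-\theta D=R_{\rm safe}(D)$. By (5) and (6),
$$\theta\,(\mathbb E\,\mathrm{cost}-D)\ge R_{\rm safe}(D)-R-o(1).\qquad∎$$

### D.2 Upper bound for all rules

In row $i$, put uniform weight on $i$ and on the $k-1$ other points with smallest $|M_j\setminus M_i|$, including ties.

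Given $M_i$, these numbers are i.i.d. Binomial$(d-|M_i|,p)$. For $i\in T$, Stirling's formula shows that each is at most $Dd$ with probability at least $e^{-d(R_{\rm all}(D)+o(1))}$. If $R>R_{\rm all}(D)$, the expected number of such $j$ grows exponentially. By Chebyshev's inequality, there are at least $k$ of them with probability tending to one. ∎

### D.3 Upper bound for CP-MDA-PSD

Call a sequence *negligible* if it is $O(e^{-cd})$ for some $c>0$. We first prove a sampling bound in the spirit of Rudelson and Vershynin (2007).

**Lemma D.1.** Let $H$ be a symmetric kernel on $\{0,1\}^d$ with operator norm $\vartheta$ on $L^2(\pi)$. Suppose that $|H|\le\Lambda$ and $\max_m\mathbb EH(m,M)^2\le\Lambda$. Set $\widehat H_{ij}=H(M_i,M_j)\mathbb 1\{i\ne j\}/N$. If $\vartheta$ and $\Lambda/N$ are negligible, then so is $\mathbb E\|\widehat H\|$.

*Proof.* We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). For independent PSD matrices $F_j$ of order $n$ with $\|F_j\|\le\beta$,
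$$\mathbb E\Big\|\sum_jF_j\Big\|\le2\Big\|\sum_j\mathbb EF_j\Big\|+\beta\log n.\tag{7}$$

Let $H'_{ij}=H(M_i,M'_j)/N$, where $(M'_j)$ is an independent copy of the masks. For a uniformly random subset $J$ of the indices, with coordinate projection $\Pi_J$, we have $\widehat H=4\,\mathbb E_J[\Pi_J\widehat H\Pi_{J^c}]$. For fixed $J$, this block has the law of $\Pi_JH'\Pi_{J^c}$. Hence $\mathbb E\|\widehat H\|\le4\,\mathbb E\|H'\|$.

Given $(M_i)$, the columns of $H'$ are i.i.d., with squared norm at most $\beta=\max_m\sum_iH(M_i,m)^2/N^2$. The conditional mean of $H'H'^\top$ is $1/N$ times the Gram matrix of the functions $f_i=H(M_i,\cdot)$ in $L^2(\pi)$. Its norm is $\beta'=\|N^{-1}\sum_if_i\otimes f_i\|$. By (7),
$$\mathbb E\|H'\|^2\le2\,\mathbb E\beta'+\mathbb E\beta\,\log N.$$

Apply (7) twice more, in dimension $2^d$. The mean of $f_i\otimes f_i$ is the square of the operator $H$, so $\mathbb E\beta'\le2\vartheta^2+d\Lambda/N$. Diagonal matrices indexed by $m$ give $\mathbb E\beta\le2\Lambda/N+d\Lambda^2/N^2$. Since $\log N=O(d)$, all terms are negligible. ∎

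We now construct a feasible point of (2) with small cost. Choose $R'\in(R_{\rm safe}(D),R)$ and put $L=e^{R'd}$.

**Step 1: a truncated kernel.** With $\chi_J(m)=\prod_{l\in J}\chi(m_l)$, let
$$K(m,m')=\prod_{l\le d}\big(1+\rho\chi(m_l)\chi(m'_l)\big)=\sum_{J\subseteq\{1,\dots,d\}}\rho^{|J|}\chi_J(m)\chi_J(m').$$
This is the density of $Q_D^{\otimes d}$ with respect to $\pi\otimes\pi$, and each of its rows has mean one. Under $Q_D^{\otimes d}$, $\log K$ is a sum of $d$ bounded i.i.d. terms with mean $R_{\rm safe}(D)$. By Hoeffding's inequality, $\mathbb E_{\pi\otimes\pi}[K\mathbb 1\{K>L\}]\le\varepsilon$ for a negligible $\varepsilon>0$.

Let $\Omega$ be the set of masks at which the row mean of $K\mathbb 1\{K>L\}$ is at most $\sqrt\varepsilon$. Markov's inequality gives $\pi(\Omega^c)\le\sqrt\varepsilon$. The kernel $\widetilde K=K\mathbb 1\{K\le L\}\mathbb 1_{\Omega\times\Omega}$ therefore has mean at least $1-\varepsilon-2\sqrt\varepsilon$.

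**Step 2: its sample matrix is nearly PSD.** Let $K_0$ be the part of the expansion of $K$ with $|J|\le\gamma d$. It is a PSD kernel. For a small enough constant $\gamma>0$,
$$|K_0|\le\sum_{j\le\gamma d}\binom dj\max(p/q,q/p)^j\le\sqrt L.$$

Put $H=\widetilde K-K_0\mathbb 1_{\Omega\times\Omega}=(K-K_0-K\mathbb 1\{K>L\})\mathbb 1_{\Omega\times\Omega}$. The $\chi_J$ are orthonormal, so $K-K_0$ has operator norm at most $\rho^{\gamma d}$. By the Schur test, $K\mathbb 1\{K>L\}\mathbb 1_{\Omega\times\Omega}$ has norm at most $\sqrt\varepsilon$. Since $\widetilde K^2\le LK$, Lemma D.1 applies with $\Lambda=4L$.

Define $A_{ij}=\widetilde K(M_i,M_j)\mathbb 1\{i\ne j\}/N$. Then $A-\widehat H$ is a PSD matrix with its diagonal removed, so
$$\lambda_{\min}(A)\ge-\|\widehat H\|-\sqrt L/N.$$

Let $a_i=\sum_jA_{ij}$. Given $M_i$, it has mean at most one and variance at most $L/N$. By Step 1, $\mathbb E|a_i-1|$ is negligible. We can thus choose $\eta=e^{-cd}$, with $c>0$ small, so that for large $d$
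$$\mathbb E\big(-\lambda_{\min}(A)\big)_+\le\eta^2,\qquad\mathbb E|a_i-1|\le\eta^2,\qquad L/N\le\eta^3.$$

**Step 3: making it feasible.** Obtain $A'$ from $A$ by setting to zero the rows and columns with $a_i>1+\eta$. Since $\mathbb E[a_i\mathbb 1\{a_i>1+\eta\}]\le(1+1/\eta)\eta^2\le2\eta$, we have $\mathbb E\,\mathbf 1^\top A'\mathbf 1/N\ge1-5\eta$. Define
$$F=\frac{A'+\eta I}{1+3\eta},\qquad f=\mathbf 1-F\mathbf 1,\qquad W=F+\frac{ff^\top}{\mathbf 1^\top f}.$$
Each $f_i$ lies in $[\eta/4,1]$. The matrix $W$ is symmetric and nonnegative, and $W\mathbf 1=\mathbf 1$.

The entries of the rank-one term are at most $4/(\eta N)\le4\eta^2$. The off-diagonal entries of $W$ are therefore at most $5\eta^2$, and its diagonal entries lie in $[\eta/4,\eta+4\eta^2]$. As $\log k=o(d)$, we get $W_{ij}\le W_{ii}\le1/k$ for large $d$.

With probability at least $1-\eta$, we have $\lambda_{\min}(A)\ge-\eta$. The same bound then holds for $A'$, so $W$ is PSD and feasible for (2).

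**Step 4: its cost.** We have $\mathrm{cost}(W)\le\mathrm{cost}(A)+\mathbf 1^\top f/N$. Since $\widetilde K\le K$, the first term has mean at most $Q_D(0,1)=D$. The second has mean at most $1-(1-5\eta)/(1+3\eta)\le8\eta$. Costs of weight matrices never exceed one, so CP-MDA-PSD has expected cost at most $D+9\eta$. ∎

### D.4 Completely positive rules

*Lower bound.* Write $W/N=\sum_t\omega_tx_tx_t^\top$, where $\omega$ and each $x_t$ are probability vectors. Then $\sum_t\omega_tx_t=\mathbf 1/N$. Given the masks, draw $t\sim\omega$ and an independent uniform coordinate $l$. Put $U=\sum_ix_t(i)M_{il}$. Then
$$\mathbb EU=p,\qquad\mathbb E\,U(1-U)=\mathbb E\,\mathrm{cost}.$$

Draw also $\tau=\lfloor k^{1/3}\rfloor$ indices independently from $x_t$. Two given draws coincide with probability $\operatorname{tr}(W)/N\le1/k$.

For a tuple $\mathbf i$ of $\tau$ indices, let $\bar M_{\mathbf i}$ be the mean of their masks, and put $\Psi_{\mathbf i}=\tau\sum_l\mathrm{kl}(\bar M_{\mathbf i,l}\|p)$. A Binomial$(\tau,p)$ variable equals $j$ with probability at most $e^{-\tau\,\mathrm{kl}(j/\tau\|p)}$. For a fixed tuple of distinct indices, this gives $\mathbb Ee^{\Psi_{\mathbf i}}\le(\tau+1)^d$. The expected maximum over such tuples is therefore at most $\tau\log N+d\log(\tau+1)$.

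The function $\mathrm{kl}(\cdot\|p)$ is convex and bounded. Applying Jensen's inequality to the random tuple gives
$$\mathbb E\,\mathrm{kl}(U\|p)\le\frac{\log N}d+\frac{\log(\tau+1)}\tau+O\Big(\frac{\tau^2}k\Big)=R+o(1).$$
If $\liminf\mathbb E\,\mathrm{cost}\le D$, a weak limit of $U$ along a subsequence shows that $R_{\rm cp}(D)\le R$.

*Upper bound.* Take an optimal $U$, with finite support by Carathéodory's theorem, and let $A_1$ be Bernoulli$(U)$ given $U$. Then $A_1\sim\pi_1$, $I(A_1;U)=R_{\rm cp}(D)$ and $\mathbb E(A_1-U)^2\le D$.

Fix $R'\in(R_{\rm cp}(D),R)$. Shannon's rate–distortion theorem (Cover and Thomas, 2006, Theorem 10.2.1) provides at most $e^{R'd}$ centres in $[0,1]^d$ such that the expected squared distance from $M$ to its nearest centre is at most $(D+o(1))d$.

Cluster the masks by nearest centre. Cells with fewer than $k$ points hold at most $ke^{R'd}=o(N)$ points in total. Merge them into the largest cell, which has at least $k$ points for large $d$. Break all ties by a fixed order of the centres.

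This defines a $k$-diffuse Mondrian rule. Its cost is the within-cluster sum of squares divided by $Nd$. Replacing the cluster means by the centres can only increase this sum, so the expected cost is at most $D+o(1)$. ∎

### D.5 Strict inequalities

The inequality $R_{\rm all}(D)<R_{\rm safe}(D)$ holds because $D/p<q$.

For the other one, let $U$ attain $R_{\rm cp}(D)$. Given $U$, let $A_1,A_2$ be independent Bernoulli$(U)$ variables. Their joint law is $Q_{D'}$, with $D'=\mathbb E\,U(1-U)\le D$. The function $R_{\rm safe}$ is strictly decreasing on $[0,pq]$, so data processing gives
$$R_{\rm cp}(D)=I(A_1;U)\ge I(A_1;A_2)=R_{\rm safe}(D')\ge R_{\rm safe}(D).$$

Suppose that equality holds throughout. Then $D'=D$ and $I(A_1;U\mid A_2)=0$, so $U=\mathbb P(A_1=1\mid A_2)$ is a function of $A_2$. Since $D>0$, $U$ takes some value in $(0,1)$ with positive probability. Both values of $A_2$ occur with this value, so $U$ is constant. This gives $D=pq$, a contradiction. ∎
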